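# Spatially adaptive credible bands in regression with Cauchy and horseshoe random walk priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with an equally spaced design and standard normal errors, we study priors under which the $k$th differences of the function values are independent, with Cauchy-like tails and scale $n^{-k-s}$, $s\ge0$. For $s>1/2$ and every bounded regression function, the posterior attains the local polynomial oracle rate, with its usual logarithmic factor, simultaneously at all design points. A band formed from suitable marginal posterior quantiles is at most a multiple of this local rate wide. After inflation by a constant it covers locally self-similar functions, including cusps, at the design points. We also find the critical scale. Over Hölder balls of order $\beta<k$, the posterior contracts at the exact minimax rate in the maximum norm if $s>(\beta-k+1)/(2\beta+1)$, and it loses a power of $n$ if $s<(\beta-k+1)/(2\beta+1)$.

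*AMS subject classification.* 62G15, 62G08, 62G20.

*Keywords and phrases.* Credible band, Spatial adaptation, Cauchy process, Horseshoe, Bayesian trend filtering

## 1 Introduction and main results

Let the data $\mathbf Y=(Y_1,\dots,Y_n)$ follow the model
$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,$$
with independent standard normal errors and an unknown function $f:[0,1]\to\mathbb R$. We ask whether the posterior from a Markov process prior can be accurate at every point, and can report how accurate it is, when the smoothness of $f$ is unknown and changes with the location.

Sniekers and van der Vaart (2020) studied credible bands for the prior $\sqrt c\,W$, with $W$ a Brownian motion and $c$ set by an empirical or hierarchical Bayes method. Their inflated band covers $f$ if its Hölder exponent, at most 2, is no smaller than the order of self-similarity of its Fourier coefficients. They also identified two shortcomings. The width exceeds the minimax rate by a logarithmic factor, and the band is misleading for a cusp such as $|x-3/4|^{1/4}$. Both arise because a single scale $c$ responds to the average roughness of $f$.

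We give every increment its own scale. Write $u\in\mathbb R^n$ for the unknown vector of function values, fix an order $k\ge1$, and put $z_j=\nabla^ku_j$, where $\nabla u_j=u_j-u_{j-1}$. The prior is flat in $u_1,\dots,u_k$ and has density
$$\prod_{j=k+1}^np(z_j),\qquad p(z)=\frac1\sigma\,g\Big(\frac z\sigma\Big),\qquad\sigma=n^{-k-s}.\tag{1.1}$$
Here $s\ge0$ is fixed, and $g$ is a probability density such that, for some $c_1,c_2>0$,
$$\frac{c_1}{1+t^2}\le g(t)\le c_2\,\frac{1+\log_+(1/|t|)}{1+t^2}.\tag{1.2}$$
Both the Cauchy density and the horseshoe density (Carvalho et al., 2010) are normal scale mixtures satisfying (1.2). For Cauchy $g$, $k=1$ and $s=0$, the increments are those of the standard Cauchy process, which is a Brownian motion run on an independent stable clock. Larger $k$ gives discretised integrals of this process. Such priors have long been used for curves of uneven smoothness (Kitagawa, 1987; Faulkner and Minin, 2018; Markkanen et al., 2019). The posterior $\Pi_n(\cdot\mid\mathbf Y)$ is proper, and no hyperparameter is estimated.

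Let $\mathcal P$ be the set of polynomials of degree less than $k$, and let $\omega(f,I)=\inf_{P\in\mathcal P}\sup_I|f-P|$. For $a\in(0,1]$ define the *local oracle rate*
$$r_n(x,f)=\inf_{0<h\le n^{a-1}}\Big\{\omega\big(f,[x-h,x+h]\cap[0,1]\big)+\sqrt{\frac{\log n}{nh}}\Big\}.$$
This is the bias–variance trade-off of a local polynomial fit whose bandwidth is chosen separately at each $x$ with knowledge of $f$. For $a=1$ all bandwidths up to 1 are allowed.

**Theorem 1 (Local rate).** *Suppose that $\gamma:=s+k-1-a(k-\frac12)>0$, and let $0<b<\gamma$. There is a constant $M$ such that, with $\Pr_f$-probability tending to one uniformly in $f$ with $\|f\|_\infty\le n$,*
$$\Pi_n\big(|u_i-f(x_i)|\le Mr_n(x_i,f)\text{ for all }i\mid\mathbf Y\big)\ge1-n^{-b}.$$

The proof is in Section 4. No smoothness is assumed, and the boundary points are included. For $s>1/2$ we may take $a=1$. If $\omega(f,[x-h,x+h]\cap[0,1])\lesssim h^{\beta(x)}$ with $\beta(x)\le k$, the error at $x$ is then of order at most $(\log n/n)^{\beta(x)/(2\beta(x)+1)}$, whatever $f$ does elsewhere.

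To form a band, fix $\eta\in(0,1)$. Let $m_i$ be the posterior median of $u_i$, and let $q_i^-$ and $q_i^+$ be the quantiles that cut off posterior mass $\frac12(1-\eta)n^{-b}$ in each tail. Set
$$C_n(L)=\big\{u:\ m_i-L(m_i-q_i^-)\le u_i\le m_i+L(q_i^+-m_i)\text{ for all }i\big\}.$$
For $b=1$ the set $C_n(1)$ is the Bonferroni credible band of level $\eta$.

Adaptive bands cannot cover all functions (Low, 1997). We call $f$ *locally self-similar* with constant $D$ if $\|f\|_\infty\le D$ and, for all intervals $I\subset J\subset[0,1]$,
$$\frac1D\Big(\frac{|I|}{|J|}\Big)^{D}\omega(f,J)\le\omega(f,I)\le D\Big(\frac{|I|}{|J|}\Big)^{1/D}\omega(f,J).\tag{1.3}$$
This is in the spirit of the conditions of Giné and Nickl (2010) and Patschkowski and Rohde (2019), but it prescribes no exponent. For a suitable $D$ it holds for:

- every polynomial;
- every $f$ with $\omega(f,I)\asymp|I|^{\beta(x)}$ for $x\in I$, where $\beta(\cdot)$ ranges over a compact subset of $(0,k]$;
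- every cusp $|x-t|^\beta$ with noninteger $\beta>0$, because by scaling $\omega(f,I)\asymp|I|^k(|I|+\operatorname{dist}(t,I))^{\beta-k}$.

If $a=1$, let $\mathcal F$ be the set of all locally self-similar functions with constant $D$. If $a<1$, require in addition that $\omega(f,I)\ge|I|^\beta/D$ for all $I$, where $\beta>0$ is fixed with $2\beta/(2\beta+1)<a$.

**Theorem 2 (Coverage and diameter).** *Let $0<b<\gamma$. There is a constant $M$ such that $q_i^+-q_i^-\le Mr_n(x_i,f)$ for all $i$, with probability tending to one uniformly in $\|f\|_\infty\le n$. For sufficiently large $L$, depending on $D$,*
$$\inf_{f\in\mathcal F}{\Pr}_f\Big((f(x_i))_{i\le n}\in C_n(L)\ \text{ and }\ \Pi_n(C_n(L)\mid\mathbf Y)\ge1-n^{-b}\Big)\to1.$$

The proof is in Section 5. With $a=1$, the band covers the cusp $|x-3/4|^{1/4}$. Its width is $O((\log n/n)^{1/6})$ at the cusp and $O((\log n/n)^{k/(2k+1)})$ at any fixed distance from it.

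The quantity $n^{-\gamma}$ is the order of the prior expected number of differences $z_j$ that are large enough to be visible in $n^a$ observations. The requirement that this number be small turns out to be sharp. Put
$$\gamma(\beta)=s+\frac{k-1-\beta}{2\beta+1},$$
which is the value of $\gamma$ at $a=2\beta/(2\beta+1)$.

**Theorem 3 (Critical scale).** *Let $0<\beta<k$, and let $\mathcal H^\beta$ be the unit Hölder ball of order $\beta$.*

*(i) If $\gamma(\beta)>0$, then for some $M$, in probability and uniformly in $f\in\mathcal H^\beta$,*
$$\Pi_n\Big(\max_i|u_i-f(x_i)|\le M(\log n/n)^{\beta/(2\beta+1)}\Bigm|\mathbf Y\Big)\to1.$$

*(ii) If $\gamma(\beta)<0$, then there are $\xi>0$ and $f_n\in\mathcal H^\beta$ such that, in $\Pr_{f_n}$-probability,*
$$\Pi_n\Big(\max_i|u_i-f_n(x_i)|\le n^{\xi-\beta/(2\beta+1)}\Bigm|\mathbf Y\Big)\to0.$$

Part (i) is Theorem 1 with $a$ slightly above $2\beta/(2\beta+1)$. Its rate is minimax, logarithm included (Stone, 1982). Part (ii) is proved in Section 6.

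At the natural scale $s=0$, the prior is therefore minimax in the maximum norm for all $\beta<k-1$, and for no $\beta\in(k-1,k)$. In the empirical $L_2$-norm it attains $(\log n/n)^{\beta/(2\beta+1)}$ for all $\beta<k$ (Section 3). The maximum norm thus costs one derivative. The cause is a narrow overshoot of posterior draws next to places where they have to bend.

The oracle rate is the benchmark of frequentist spatial adaptation (Lepski et al., 1997; Goldenshluger and Nemirovski, 1997). Adaptive uniform-norm theory for posteriors has mostly used orthogonal expansions or trees: see Hoffmann et al. (2015), Ray (2017) and Castillo and Ročková (2021). The closest work is Ročková and Rousseau (2024). They obtain local rates for Hölder exponents up to one, under spike-and-slab, tree and repulsive partition priors, and they construct locally adaptive confidence bands. The idea that heavy tails with a small deterministic scale can replace a hyperprior is due, for series priors, to Agapiou and Castillo (2024); see also Agapiou et al. (2026). For random knots and heavy-tailed differences, the results known to us concern quadratic loss (Belitser and Serra, 2014; Song and Cheng, 2020).

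The posterior from (1.1) neither factorises nor is log-concave, and the prior does not keep large differences apart. Our proofs rest on two observations. First, heavy tails allow any interval to be cut loose from its surroundings at a cost polynomial in $n$. Second, a narrow spike in the interior needs more than $k$ large differences, and all but $k$ of these can be removed by a change that does not propagate.

The results have limits. They concern the design points, the constants are not explicit, and the case $\gamma(\beta)=0$ is left open. We also do not claim that $\mathcal F$ contains the classes of Sniekers and van der Vaart (2020).

Section 2 collects facts on polynomials and noise, and Section 3 controls the posterior on intervals. Sections 4–6 prove the three theorems, and Section 7 proves a technical lemma. Throughout, $n$ is large, $C$ is a constant that may change between occurrences, and $\lesssim$ and $\asymp$ hide constants that are free of $n$ and $f$.

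## 2 Polynomials, knots and noise

From now on an interval is a set of consecutive integers, unless we call it real, and $f_i=f(x_i)$. We write $\langle\cdot,\cdot\rangle_I$, $\|\cdot\|_I$ and $\|\cdot\|_{\infty,I}$ for the inner product, Euclidean norm and maximum norm over $I$. By $\omega(I)$ we mean $\omega(f,\cdot)$ of the real interval spanned by $\{x_i:i\in I\}$. Let $B(i,\ell)=\{j\in[1,n]:|j-i|<\ell\}$. For $I=[i_1,i_2]$ put $I^\circ=[i_1+k,i_2]$. These are the $j$ for which $z_j$ depends on $u_I$ only.

Define
$$\psi_j(i)=\prod_{m=1}^{k-1}\frac{i-j+m}m,\qquad\phi_j(i)=\psi_j(i)1\{i\ge j\}.$$
If $P_j\in\mathcal P$ interpolates $u$ at $j-k+1,\dots,j$, then $P_j-P_{j-1}=z_j\psi_j$. Hence, on any interval $I$ and for some $P\in\mathcal P$,
$$u=P+\sum_{j\in I^\circ}z_j\phi_j.\tag{2.1}$$
A *break* of a vector $v$ is an index $j$ with $\nabla^kv_j\ne0$. A vector with $m$ breaks is piecewise in $\mathcal P$, with at most $m+1$ pieces. The following lemma is proved in Section 7.

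**Lemma 4.** *Let $J$ be an interval with $|J|\ge k$, and let $\lambda\ge1$. The constants below depend on $k$ and $\lambda$ only.*

*(i) If $I\subset J$ is an interval with $|I|\ge k\vee(|J|/\lambda)$, then every $P\in\mathcal P$ satisfies $|P|\lesssim|J|^{-1/2}\|P\|_I$ on the real interval spanned by $J$.*

*(ii) Fix $j_0\in J$ and put $y_j=(j-j_0)/|J|$. There is a linear bijection $\mu:\mathcal P\to\mathbb R^k$ with $\|\mu(P)\|\asymp\|P\|_{\infty,J}$ and*
$$\mu(\psi_j)=|J|^{k-1}(1,y_j,\dots,y_j^{k-1}),\qquad\mu(1)=(0,\dots,0,\pm(k-1)!).$$
*In particular, any $k$ of the $\psi_j$ form a basis of $\mathcal P$. If their indices lie in $J$ and are at least $|J|/\lambda$ apart, then the coordinates of $P$ in this basis are $\lesssim|J|^{1-k}\|P\|_{\infty,J}$.*

*(iii) Let $I_-$ and $I_+$ be disjoint initial and final subintervals of $J$, each of length at least $k\vee(|J|/\lambda)$. If $v$ has at most $k$ breaks in $J^\circ$, none of them in $I_-\cup I_+$, then $\|v\|_{\infty,J}\lesssim|J|^{-1/2}\|v\|_{I_-\cup I_+}$.*

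Let $E_n$ be the event that
$$|\langle P,\varepsilon\rangle_I|\le C_0\sqrt{\log n}\,\|P\|_I\quad\text{for all intervals }I\subset[1,n]\text{ and all }P\in\mathcal P.\tag{2.2}$$
A union bound over $n^2$ chi-square variables gives $\Pr(E_n)\to1$ for large $C_0$.

Given a maximal window length $H\in[1,2n]$, put
$$\theta=H^{1/2-k},\qquad N_A(u)=\sum_{j\in A}\Big(\frac{|z_j|}\theta\wedge1\Big).$$
We call $j$ a *knot* of $u$ if $|z_j|>\theta$. The function $N_A$ is subadditive in $u$ and bounds the number of knots in $A$. It also controls the remaining differences. Indeed, $|\psi_j(i)|\le(1+|i-j|)^{k-1}$, so for $A\subset I$, $|I|\le H$ and $i\in I$,
$$\sum_{j\in A:\,|z_j|\le\theta}|z_j\psi_j(i)|\le N_A(u)H^{-1/2}.\tag{2.3}$$

**Lemma 5.** *Let $|I|\le H$ and $N=N_{I^\circ}(v)$. Then $I$ splits into at most $N+1$ intervals, on each of which $v$ is an element of $\mathcal P$ plus a remainder bounded by $H^{-1/2}$. On $E_n$, each remainder has inner product at most $C_0\sqrt{\log n}$ in absolute value with $\varepsilon$, and*
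$$|\langle v,\varepsilon\rangle_I|\le C_0\sqrt{\log n}\,\big(\sqrt{N+1}\,\|v\|_I+2N+2\big).\tag{2.4}$$

PROOF. Working from left to right, make each subinterval $I'$ as long as possible subject to $N_{I'^\circ}(v)<1$. Each subinterval except the last, together with the next index, accounts for at least one unit of $N$, and no index is counted twice. The decomposition follows from (2.1) and (2.3). The noise bound for a remainder follows by applying (2.2) to each $\phi_j$, whose norm on $I'$ is at most $1/\theta$. Finally, apply (2.2) to the polynomial parts, which have norm at most $\|v\|_{I'}+1$, and use the Cauchy–Schwarz inequality. ∎

## 3 The posterior distribution on an interval

Let $\mathcal R(I)$ be the minimum of $\|f-\bar f\|_I^2+m\log n$ over all $m\ge1$ and all $\bar f$ that are piecewise in $\mathcal P$ on $I$ with $m$ pieces.

**Proposition 6.** *Let $b,\gamma_0>0$ and suppose that $\sigma H^{k+1/2}\le n^{-\gamma_0}$. There is a constant $K_0$, depending only on $k,s,g,b,\gamma_0$, such that the set*
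$$G=\big\{u:\ \|u-f\|_I^2+N_{I^\circ}(u)\log n\le K_0\mathcal R(I)\text{ for all intervals with }|I|\le H\big\}$$
*satisfies $\Pi_n(G\mid\mathbf Y)\ge1-n^{-b}$ with probability tending to one, uniformly in $\|f\|_\infty\le n$.*

PROOF. For each $I$ fix a minimiser $\bar f$, with $m$ pieces, and write $\mathcal R=\mathcal R(I)$. Then $\log n\le\mathcal R\le n\log n$, so $\|\bar f\|_{\infty,I}\le2n$. We work on the part of $E_n$ where also $|\langle f-\bar f,\varepsilon\rangle_I|\le C_0\mathcal R$ for all $I$. Its probability tends to one.

*A crude bound.* Let $G_0$ be the set where $\max_i|u_i|\le3n$ and $\max_jp(z_j)\le n/\sigma$. Given the other coordinates, the posterior density of $u_i$ is proportional to $e^{-(u_i-Y_i)^2/2}$ times at most $k+1$ factors $p(z_j)$. Each such $z_j$ is affine in $u_i$, with a bounded nonzero integer slope. By (1.2) and the inequality $1+t^2\le2(1+t'^2)(1+(t-t')^2)$, this conditional density is at most
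$$n^Ce^{-(u_i-Y_i)^2/4}\prod_j\big(1+\log_+(\sigma/|z_j|)\big).$$
Now $|Y_i|\le2n$, and $p(z_j)>n/\sigma$ forces $|z_j|\le\sigma e^{1-n/c_2}$. Hölder's inequality shows that $\Pi_n(G_0^c\mid\mathbf Y)$ is exponentially small.

*Decoupling.* For $A\subset\mathbb R^I$ set
$$Z(A)=\int_{A\cap[-3n,3n]^I}e^{\langle u-f,\varepsilon\rangle_I-\|u-f\|_I^2/2}\prod_{j\in I^\circ}p(z_j)\,du_I.$$
At most $2k$ other factors of (1.1) involve $u_I$. Each is at least $n^{-C}$ when $\max|u_i|\le3n$, and at most $n^C$ on $G_0$. Conditioning on the coordinates outside $I$ gives
$$\Pi_n(\{u_I\in A\}\cap G_0\mid\mathbf Y)\le n^CZ(A)/Z(\mathbb R^I).\tag{3.1}$$

*The denominator.* Under the prior, $\mathbb E(|z_j|/\theta\wedge1)\lesssim(\sigma/\theta)\log n$. Also $H\sigma/\theta\le n^{-\gamma_0}$. By Markov's inequality, and by convexity and independence, every set $A$ of at most $H$ indices satisfies
$$\Pi_n(N_A<1)\ge\tfrac12,\qquad\mathbb E\,n^{\gamma_0N_A/2}\le\exp\big(Cn^{-\gamma_0/2}\log n\big)\le2.\tag{3.2}$$
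Consider the vectors $u_I$ with the following three properties:

- the first $k\wedge|I|$ coordinates are within $n^{-k}$ of those of $\bar f$;
- $|z_j-\nabla^k\bar f_j|\le\theta/n$ at each of the at most $km$ breaks of $\bar f$;
- the other $|z_j|$, $j\in I^\circ$, sum to less than $\theta$.

By (1.2) and (3.2) they have mass at least $n^{-Cm}$ under $\prod_{j\in I^\circ}p(z_j)\,du_I$. They satisfy $\|u-\bar f\|_I\lesssim1$ and $N_{I^\circ}(u-\bar f)\le2$. By (2.4) the exponent in $Z$ is at least $-C\mathcal R$ for these vectors. Thus $Z(\mathbb R^I)\ge e^{-C\mathcal R}$.

*The numerator.* We first use the prior mass argument of Ghosal et al. (2000). Let $A_1=\{N_{I^\circ}\log n>K_1\mathcal R\}$. The likelihood ratio has mean one, so (3.2) gives $\mathbb E_fZ(A_1)\le2(6n)^ke^{-\gamma_0K_1\mathcal R/2}$. For large $K_1$, Markov's inequality shows that $Z(A_1)\le e^{-\gamma_0K_1\mathcal R/4}$ for all $I$, with probability tending to one.

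Outside $A_1$ we have $N_{I^\circ}(u-\bar f)\le(K_1+k)\mathcal R/\log n$. By (2.4), $\langle u-f,\varepsilon\rangle_I\le\|u-f\|_I^2/4+C'\mathcal R$, with $C'$ depending on $K_1$. Hence
$$Z\big(A_1^c\cap\{\|u-f\|_I^2>K_2\mathcal R\}\big)\le(6n)^ke^{(C'-K_2/4)\mathcal R}.$$
Choose $K_1$ and then $K_2$ large, insert these bounds in (3.1), and sum over the intervals. ∎

For $f\in\mathcal H^\beta$ with $\beta<k$, and any $s\ge0$, we may take $H\asymp n^{2\beta/(2\beta+1)}(\log n)^{1/(2\beta+1)}$. Summing over consecutive intervals of this length gives the $L_2$-rate quoted in the introduction.

## 4 Proof of Theorem 1

We show that a draw $u\in G$ with a large pointwise error has superfluous knots, and that removing them increases the posterior mass. Comparisons of this kind go back to Peierls' argument in statistical mechanics. Hoffmann et al. (2015) used a related comparison for wavelet priors.

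Take $H=2n^a$. The prior probability $q$ that a given index is a knot satisfies
$$nq\lesssim n\sigma/\theta\asymp n^{-\gamma}.\tag{4.1}$$
Apply Proposition 6 with $\gamma_0=\gamma/2$, and with $b+1$ in place of $b$.

Let $\ell_i$ be the largest integer $\ell\le n^a$ with $\omega(B(i,\ell))\le\sqrt{\log n/\ell}$, and put $e_i=\sqrt{\log n/\ell_i}$. Distinguishing the cases $nh\le\ell_i+1$ and $nh>\ell_i+1$ shows that $e_i\le\sqrt2\,r_n(x_i,f)$. So it suffices to prove that, with probability tending to one,
$$\Pi_n(|u_i-f_i|\le Me_i\text{ for all }i\mid\mathbf Y)\ge1-n^{-b}.\tag{4.2}$$

**Step 1: isolating a cluster.** Fix $u\in G$ and $i$. Let $I=B(i,\ell_i)$, and choose $F\in\mathcal P$ with $\|f-F\|_{\infty,I}\le e_i$. Then $\mathcal R(I)\le3\log n$, so
$$\|u-F\|_I\lesssim\sqrt{\log n},\qquad N_{I^\circ}(u)\le K:=\lceil3K_0\rceil.$$
Let $\Lambda\ge k\vee4$ be an integer, to be chosen at the end. In this section only $M$ depends on $\Lambda$. If $\ell_i<\Lambda^{K+4}$, the last display already gives $|u_i-f_i|\le Me_i$.

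Otherwise put $d_m=\lfloor\ell_i\Lambda^{-m}\rfloor$. One of the $K+3$ annuli $\{j\in\mathbb Z:d_{m+1}\le|j-i|<d_m\}$, $0\le m\le K+2$, contains neither $1$, nor $n$, nor a knot in $I^\circ$. For this $m$ set
$$J=B(i,d_m),\qquad W=B(i,d_{m+1}).$$
Then $J\setminus W$ consists of two intervals, or of one interval if $W$ contains $1$ or $n$. Each has length at least $3d_m/4$. Put $\kappa=k$ in the first case and $\kappa=0$ in the second. The set $S$ of knots of $u$ in $J^\circ$ lies in $W$.

Suppose that $u'$ equals $u$ on $J\setminus W$, that $N_{J^\circ}(u')\le K$, and that $u'$ has at most $\kappa$ knots in $J^\circ$, all in $W$. Then
$$\|u'-f\|_{\infty,J}\lesssim\sqrt{\log n/d_m}.\tag{4.3}$$
To see this, delete the terms that are not knots from the representation (2.1) of $u'-F$ on $J$. By (2.3) this changes the vector by at most $KH^{-1/2}$ in each coordinate. What remains has at most $\kappa$ breaks and has norm $\lesssim\sqrt{\log n}$ on $J\setminus W$. Apply Lemma 4(iii) if $\kappa=k$, and Lemma 4(i) if $\kappa=0$.

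If $|S|\le\kappa$, then (4.3) with $u'=u$ gives $|u_i-f_i|\le Me_i$. It remains to bound the posterior mass of the set $\mathcal B$ of those $u\in G$ for which $|S|>\kappa$ for some $i$.

**Step 2: removing knots.** Split $S$ into a set $R$ of $\kappa$ retained knots and a nonempty set $T$. If $\kappa=k$, choose $R$ to maximise $|\det(z_j\psi_j)_{j\in R}|$. For $t\in T$ define a vector $V_t$ as follows:

- if $\kappa=k$, write $\psi_t=\sum_{j\in R}a_{tj}\psi_j$ and put $V_t=\phi_t-\sum_{j\in R}a_{tj}\phi_j$;
- if $n\in W$, put $V_t=\phi_t$;
- if $1\in W$, put $V_t=\phi_t-\psi_t$.

In each case $V_t$ vanishes on $[1,n]\setminus W$. For $\zeta\in[-\theta,\theta]^T$ set
$$v=\sum_{t\in T}(z_t-\zeta_t)V_t,\qquad u'=u-v,\qquad z'=\nabla^ku'.$$
Then $z'_T=\zeta$, and $z'=z$ outside $S$. For fixed $R$, $T$ and case, the map $(u,\zeta)\mapsto(u',z_T)$ is a linear involution, so it preserves Lebesgue measure.

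Only knots have been changed, so $N_{J^\circ}(u')\le K$ and (4.3) applies to $u'$. Since $|W|\le2d_m/\Lambda$, we obtain $\|u'-f\|_W\le C\sqrt{\log n/\Lambda}$.

Let $\Xi_T$ be the supremum of $\langle v,\varepsilon\rangle/\|v\|$ over the three cases, all possible $R$, and all nonzero $v$ in the span of $(V_t)_{t\in T}$. The likelihood ratio of $u$ to $u'$ satisfies
$$e^{\langle v,\mathbf Y-u'\rangle-\|v\|^2/2}\le\Gamma_T:=\exp\Big\{\tfrac12\big(\Xi_T+C\sqrt{\log n/\Lambda}\big)^2\Big\}.\tag{4.4}$$

By Cramer's rule and the choice of $R$, we have $|a_{tj}z_t|\le|z_j|$. As $|\zeta_t|<|z_t|$, it follows that $|z'_j|\le(2K+1)|z_j|$ for $j\in R$. Also $|z_j|>\theta$, so (1.2) and (4.1) give
$$\frac{p(z_j)}{p(z_j')}\lesssim\frac{\sigma^2+z_j'^2}{z_j^2}\lesssim N_{\{j\}}(u')+\frac1n,\qquad j\in R.\tag{4.5}$$

Let $w_{R,T}(u')$ be the product over $j\in R$ of the right sides of (4.5), multiplied by the indicator that $N(u')\le K$ on the smallest interval containing $R\cup T$. Fix $u'$, $T$ and $t\in T$. This indicator confines $R$ to one interval around $t$ on which $N(u')\le2K$. Therefore
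$$\sum_Rw_{R,T}(u')\le(2K+1)^\kappa.\tag{4.6}$$

Let $\pi$ be the posterior density. By (4.4) and (4.5),
$$\pi(u)\prod_{t\in T}p(\zeta_t)\lesssim\Gamma_T\,w_{R,T}(u')\,\pi(u')\prod_{t\in T}p(z_t).$$
Integrate over $\zeta\in[-\theta,\theta]^T$ and over the $u\in\mathcal B$ that lead to the given $R$, $T$ and case. On the right, change variables to $(u',z_T)$ and use that $|z_t|>\theta$. Summing with the help of (4.6) gives
$$\Pi_n(\mathcal B\mid\mathbf Y)\lesssim\sum_{1\le|T|\le K}\Big(\frac q{1-q}\Big)^{|T|}\Gamma_T.\tag{4.7}$$

**Step 3: the noise.** The supremum $\Xi_T$ runs over polynomially many sets $R$. The next lemma shows that this costs no power of $n$.

**Lemma 7.** *Uniformly in $1\le|T|\le K$, we have $\Xi_T\lesssim\sqrt{\log n}$ on $E_n$, and $\mathbb E\big(e^{\Xi_T^2/2}1_{E_n}\big)\le n^{o(1)}$.*

PROOF. Let $v$ be a unit vector in the supremum, and let $d(i)$ be the distance from $i$ to $T\cup\{1,n\}$. The window $B(i,d(i))$ contains at most $k$ breaks of $v$. If $d(i)$ exceeds a constant, each half of the window contains an interval without breaks of length $\gtrsim d(i)$. Lemma 4(iii) then yields
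$$v_i^2\lesssim1/(1+d(i)).$$
For bounded $d(i)$ this is trivial.

Partition $[1,n]$, in a way depending on $T$ only, into $O(\log^2n)$ cells. Each cell is to be a singleton, or an interval whose length is at most $1/\log n$ times its distance to $T\cup\{1,n\}$. Obtain $v'$ from $v$ by setting it to zero on the non-singleton cells that contain a break. There are at most $k$ such cells. So $\|v-v'\|^2\lesssim1/\log n$, and $v-v'$ has boundedly many polynomial pieces. By (2.2), $\langle v-v',\varepsilon\rangle\lesssim1$ on $E_n$.

The vector $v'$ has norm at most one, and it has boundedly many polynomial pieces, each a union of cells. It therefore lies in one of $O(\log^Cn)$ fixed subspaces of bounded dimension. Let $\chi_1,\chi_2,\dots$ be the norms of the projections of $\varepsilon$ on these subspaces. On $E_n$ we have $\Xi_T\le C+\max_l\chi_l$ and $\max_l\chi_l\le C\sqrt{\log n}$. The form of the chi-square density gives $\mathbb E(e^{\chi_l^2/2};\chi_l\le C\sqrt{\log n})\lesssim\log^Cn$. Summing over $l$, and allowing a factor $e^{C\sqrt{\log n}}$ for the cross term, proves the lemma. ∎

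By (4.1), (4.7) and Lemma 7,
$$\mathbb E_f\big(\Pi_n(\mathcal B\mid\mathbf Y)1_{E_n}\big)\le n^{-\gamma+C/\sqrt\Lambda+o(1)}.$$
Choose $\Lambda$ so that $C/\sqrt\Lambda<\gamma-b$. Markov's inequality and Proposition 6 now give (4.2). ∎

## 5 Proof of Theorem 2

Keep the notation of Section 4, and use (4.2) with an exponent in $(b,\gamma)$. With probability tending to one, $m_i$, $q_i^-$ and $q_i^+$ are all within $Me_i$ of $f_i$. This proves the bound on the width.

We shall show that there is a constant $t>0$ such that, for $f\in\mathcal F$ and all $i$,
$$q_i^+-m_i\ge te_i,\qquad m_i-q_i^-\ge te_i,\tag{5.1}$$
whenever $E_n$ occurs and $\Pi_n(G\mid\mathbf Y)\ge3/4$. The theorem then follows for $L\ge2M/t$.

Fix $i$ and write $\ell=\ell_i$ and $e=e_i$. Since $\|f\|_\infty\le D$, we have $\ell\gtrsim\log n$. If $a<1$, the additional condition on $\mathcal F$ gives $\ell=o(n^a)$. For a large integer $\rho$ let $V=B(i,(2k+1)\rho\ell)$. Then $|V|\le H$, for either range of $a$.

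Consider the $k$ blocks
$$(i+m\rho\ell,\ i+(m+1)\rho\ell],\qquad m=1,3,\dots,2k-1,$$
and their mirror images to the left of $i$. Call a side *complete* if all its blocks lie in $[1,n]$.

**Step 1: each block of a complete side contains a large knot.** Let $J$ be such a block. By (1.3) and the maximality of $\ell$,
$$\omega(J)\gtrsim\omega(V)\ge\omega(B(i,\ell+1))\ge e/\sqrt2.$$
Hence $|J|\omega(J)^2\gtrsim\rho\log n$, with a constant that is free of $\rho$.

Cut the real interval spanned by $J$ into a fixed number $m$ of equal parts. By (1.3), on each part $f$ is within $Dm^{-1/D}\omega(J)$ of a polynomial. This has two consequences.

First, every $P\in\mathcal P$ is at uniform distance at least $\omega(J)$ from $f$ on some part. Take $m$ large and apply Lemma 4(i) on that part, to the difference of $P$ and the approximating polynomial. This gives
$$\min_{P\in\mathcal P}\|f-P\|_J^2\ge c|J|\omega(J)^2,$$
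with $c>0$ depending on $k$ and $D$ only.

Second, $\mathcal R(J)\le D^2m^{-2/D}|J|\omega(J)^2+m\log n$ for every $m$. Choosing first $m$ and then $\rho$ large makes $K_0\mathcal R(J)\le\frac c4|J|\omega(J)^2$. Consequently every $u\in G$ satisfies $\min_{P\in\mathcal P}\|u-P\|_J\gtrsim\sqrt{\log n}$.

From now on $\rho$ is fixed, and constants may depend on it. By (1.3) we have $\omega(V)\lesssim\omega(B(i,\ell))\le e$. So for $u\in G$,
$$\|u-f\|_V\lesssim\sqrt{\log n},\qquad N_{V^\circ}(u)\lesssim1.\tag{5.2}$$
By (2.1),
$$\sqrt{\log n}\lesssim|J|^{k-1/2}\sum_{j\in J^\circ}|z_j|\lesssim\ell^{k-1/2}\Big(\theta\vee\max_{j\in J^\circ}|z_j|\Big).$$
Since $\theta\le\ell^{1/2-k}$, the block contains an index $j\in J^\circ$ with $|z_j|\gtrsim e\ell^{1-k}$ and $|z_j|>2\theta$.

**Step 2: shifting the draw.** Select one such index in each block of each complete side, and call the two sets $R_-$ and $R_+$. By Lemma 4(ii) there are coefficients $|c_j|\lesssim\ell^{1-k}$ with $\sum_{R_-}c_j\psi_j=1$ and $\sum_{R_+}c_j\psi_j=-1$. Put
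$$v=\sum_{j\in R_-}c_j\phi_j+\sum_{j\in R_+}c_j\phi_j.$$
If the left side is incomplete, replace the first sum by $1$. If the right side is incomplete, omit the second sum. Then $v_i=1$, and $v$ is bounded, vanishes outside $V$ and has at most $2k$ breaks.

For a small constant $t$, the shift $u\mapsto u\pm tev$ changes each selected $z_j$ by at most $|z_j|/2$ and leaves the other differences unchanged. So it preserves the set of knots, and it changes the prior density by a bounded factor. We have $\|ev\|\lesssim\sqrt{\log n}$. By (2.2) and (5.2), the shift lowers the log likelihood by at most $Ct\log n$, which is at most $\frac b2\log n$ for small $t$.

A shifted vector has boundedly many knots in $V^\circ$, so it arises from boundedly many selections $(R_-,R_+)$. Partition $G$ according to the selection and translate each part. This gives
$$\Pi_n(u_i\ge m_i+te\mid\mathbf Y)\gtrsim n^{-b/2}\,\Pi_n(G\cap\{u_i\ge m_i\}\mid\mathbf Y)\ge\tfrac14n^{-b/2}.$$
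For large $n$ the left side therefore exceeds $n^{-b}$. The lower tail is handled in the same way, and (5.1) follows. ∎

## 6 Counterexample: proof of Theorem 3(ii)

The function will have many small, steep steps. A posterior draw needs $k$ knots to follow each step, and one further knot suffices to produce an overshoot.

Put
$$\ell=n^{2\beta/(2\beta+1)},\qquad e=\ell^{-1/2},\qquad\lambda=n^\xi,\qquad\varrho=\sigma\ell^{k+1/2}.$$
Then $\varrho\le n^{-2\gamma_0}$ for $\gamma_0=(k-\beta)/(4\beta+2)$, and $\varrho n/\ell=n^{-\gamma(\beta)}$. Let $K_0$ be the constant of Proposition 6 for this $\gamma_0$ and $b=1$, and put $K=\lceil3K_0\rceil$. Define
$$d_m=\lceil\ell\lambda^{3+m}\rceil\quad(0\le m\le K+1),\qquad H=2d_{K+1}.$$
For small $\xi$ the proposition applies with this $H$. In this section the constants $C$ do not depend on $\xi$.

Place $\lfloor n/H\rfloor$ disjoint cells $B(x,d_{K+1})$ of full length in $[1,n]$. Let $f^0$ alternate between the values $0$ and $\delta=e/\lambda$, changing value at the centre $x$ of each cell. Obtain $f=f_n$ by replacing each step by a rescaled copy of a fixed smooth monotone transition, of real length $\ell/(2n)$. The Hölder norm of $f$ is $O(1/\lambda)$, so $f\in\mathcal H^\beta$. On each cell $\|f-f^0\|\le1$, and hence $\mathcal R\le3\log n$.

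Let $e'=\lambda e$. It suffices to show that the posterior mass of
$$A=G\cap\{\max_i|u_i-f_i|\le e'\}$$
tends to zero in probability.

Cut each cell into blocks of $t_0=\lfloor e'^{-2}\rfloor$ indices. There are at most $\lambda^C$ unions of consecutive blocks in a cell. Call the cell *quiet* if, on each such union, the projection of $\varepsilon$ on $\mathcal P$ has squared norm at most $C_1\log\lambda$. For a large constant $C_1$, each cell is quiet with probability tending to one. So, with probability tending to one, $E_n$ occurs and at least half of the cells are quiet. We assume this from now on.

**Step 1: boundary conditions.** Fix a cell with centre $x$, and fix $0\le m\le K$. Write $W=B(x,d_m)=[w,w']$ and $W^+=[w,w'+k]$. Let $P$ and $Q$ in $\mathcal P$ interpolate $u$ at the $k$ indices immediately to the left and to the right of $W$. Then
$$\sum_{j\in W^+}z_j\psi_j=Q-P.\tag{6.1}$$
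Call $u$ *clean* for $(x,m)$ if, on $W^+$, the polynomials $P$ and $Q$ are within $d_m^{-1/2}$ of the left and right values of the step. This property depends only on the coordinates outside $W$. Note that $H^{-1/2}\le d_m^{-1/2}=o(\delta)$.

Every $u\in G$ is clean for some $m$. Indeed, the differences determined by the cell include at most $K$ knots, so one of the annuli $\{d_m\le|j-x|<d_{m+1}\}$ contains none of them. By (2.3), $u$ is within $KH^{-1/2}$ of $P$ and $Q$ on the two halves of this annulus. Since $\|u-f^0\|\lesssim\sqrt{\log n}$ on the cell, Lemma 4(i) bounds the deviations of $P$ and $Q$ by $C\sqrt{\log n/d_{m+1}}\le d_m^{-1/2}$.

Now fix a quiet cell and clean values outside $W$. The conditional posterior of $u_W$ is proportional to
$$\nu(du_W)=\exp\Big\{\langle u-f^0,\mathbf Y-f^0\rangle_W-\tfrac12\|u-f^0\|_W^2\Big\}\prod_{j\in W^+}p(z_j)\,du_W.$$
The map $u_W\mapsto z_{W^+}$ is an affine bijection onto the solution set of (6.1). For any set $R\subset W^+$ of $k$ indices, the coordinates $z_{W^+\setminus R}$ parametrise this solution set. Up to a factor that does not depend on $R$, which we drop,
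$$du_W=\frac{dz_{W^+\setminus R}}{\Delta_R},\qquad\Delta_R=\big|\det(\mu(\psi_j))_{j\in R}\big|\lesssim H^{k(k-1)}.$$
Here $\mu$ is the map of Lemma 4(ii) for $J=W^+$ and $j_0=x$.

**Step 2: the mass without overshoot.** Let $A_W=\{\|u-f\|_{\infty,W}\le e',\ N_{W^+}(u)\le K\}$. We claim that
$$\nu(A_W)\le\lambda^C(\varrho/e)^k.\tag{6.2}$$

We first bound the exponential factor. On $A_W$, apply Lemma 5 to $v=u-f^0$. It gives boundedly many polynomial pieces, each bounded by $3e'$. Trim each piece to a union of blocks. The discarded ends have norm $O(1)$, so they and the remainders contribute $O(\sqrt{\log n})$ to $\langle v,\varepsilon\rangle_W$. Since the cell is quiet, the trimmed pieces contribute at most $C\sqrt{\log\lambda}\,(\|v\|_W+1)$. Finally, $\langle v,f-f^0\rangle_W\le\|v\|_W$. So the exponential factor is at most $\lambda^C$.

Next let $S$ be the set of knots in $W^+$, and put $\alpha_j=|W^+|^{k-1}z_j$. By (6.1), cleanness and (2.3), we have $\sum_Sz_j\psi_j=\pm\delta+o(\delta)$ uniformly on $W^+$. Lemma 4(ii) gives
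$$\sum_{j\in S}\alpha_jy_j^l=o(\delta)\quad(l<k-1),\qquad\Big|\sum_{j\in S}\alpha_jy_j^{k-1}\Big|\asymp\delta.$$

Let $F\in\mathcal P$ have a coefficient vector of norm one. Factorise $F$, keep the monic product of the factors whose roots have modulus at most 2, and multiply it by a power of $y$ to reach degree $k-1$. The result is a real monic polynomial $F_1$ with bounded coefficients, and $|F|\gtrsim|F_1|$ on $[-1,1]$. Hence
$$\sum_{j\in S}|\alpha_jF(y_j)|\gtrsim\Big|\sum_{j\in S}\alpha_jF_1(y_j)\Big|\gtrsim\delta.$$
Since $|S|\le K$, the matrix with columns $z_j\mu(\psi_j)$, $j\in S$, has $k$ singular values $\gtrsim\delta$. By the Cauchy–Binet formula, some set $R\subset S$ of size $k$ satisfies $\Delta_R\prod_R|z_j|\gtrsim\delta^k$. For this $R$,
$$\frac{\prod_{j\in R}p(z_j)}{\Delta_R}\lesssim\frac{\sigma^k}{\Delta_R\prod_Rz_j^2}\lesssim\Big(\frac\sigma{\theta\delta}\Big)^k.$$
Integrate out the other coordinates and sum over the at most $H^k$ sets $R$. As $H\sigma/(\theta\delta)\le\lambda^C\varrho/e$, this proves (6.2).

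**Step 3: the mass with overshoot.** We claim that
$$\nu(\|u-f\|_{\infty,W}>e')\ge\lambda^{-C}\varrho\,(\varrho/e)^k.\tag{6.3}$$

Choose indices $j_l\in(x+2lt_0,\ x+(2l+1)t_0]$ for $l=0,\dots,k$. Let $R=\{j_1,\dots,j_k\}$, and put $\theta_1=2(k-1)!\,e't_0^{1-k}$, so that $\theta=o(\theta_1)$. Let $z_{j_0}$ range over $[\theta_1,2\theta_1]$. Let the $|z_j|$ with $j\in W^+\setminus\{j_0,\dots,j_k\}$ have sum less than $\theta$. By (3.2) this last condition has prior probability at least $1/2$.

The values $z_R$ are determined by (6.1). Since $\psi_j$ is a polynomial of degree $k-1$ in $j$, the coordinates of $\psi_{j_0}$ in the basis $(\psi_j)_{j\in R}$ are Lagrange weights. By the spacing of the indices, their absolute values are $\asymp1$. By Lemma 4(ii) on $U=[x,x+(2k+2)t_0]$, the other terms of (6.1) contribute $O(\delta t_0^{1-k})=o(\theta_1)$ to $z_R$. So $|z_j|\asymp\theta_1$ for $j\in R$. In particular the knots in $W^+$ are exactly $j_0,\dots,j_k$, and different choices of these indices give disjoint sets.

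Within $W$, the vector $u$ differs by at most $H^{-1/2}$ from $P$ to the left of $U$, and from $Q$ to the right of $U$. On $U$ it is $O(e')$. Thus $\|u-f^0\|_W\lesssim1$, and by (2.4) the exponential factor is at least $\exp(-C\sqrt{\log n})\ge1/\lambda$.

At $i=j_0+t_0$ we have $z_{j_0}\phi_{j_0}(i)\ge2e'$, while the other contributions to $u_i-f_i$ are $O(\delta)$. So $u$ overshoots. The total mass of these configurations is at least a multiple of
$$\lambda^{-1}\,t_0^{k+1}\,\frac\sigma{\theta_1}\Big(\frac\sigma{\theta_1^2}\Big)^kH^{-k(k-1)}=\lambda^{-1}\Big(\frac{t_0\sigma}{\theta_1}\Big)^{k+1}\big(\theta_1H^{k-1}\big)^{-k}.$$
This is at least $\lambda^{-C}\varrho\,(\varrho/e)^k$, which proves (6.3).

**Step 4: summing over cells.** Let $O_x$ be the event that $\{i:|u_i-f_i|>e'\}$ is nonempty and contained in the cell with centre $x$. These events are disjoint. Compare (6.2) with (6.3), and integrate over the clean values outside $W$ that are within $e'$ of $f$. For each quiet cell and each $m$ this gives
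$$\Pi_n(O_x\mid\mathbf Y)\ge\lambda^{-C}\varrho\;\Pi_n\big(A\cap\{\text{clean for }(x,m)\}\mid\mathbf Y\big).$$
Summing over $m$ and over the quiet cells yields
$$K+1\ge\lambda^{-C}\frac{\varrho n}\ell\,\Pi_n(A\mid\mathbf Y)=n^{|\gamma(\beta)|-C\xi}\,\Pi_n(A\mid\mathbf Y).$$
For sufficiently small $\xi$ it follows that $\Pi_n(A\mid\mathbf Y)\to0$. ∎

## 7 Proof of Lemma 4

PROOF OF (i). Rescale $I$ to the unit interval. The Gram matrix of the monomials under the uniform distribution on the rescaled points is positive definite when $|I|\ge k$, and it converges to the Hilbert matrix as $|I|\to\infty$. Its eigenvalues are therefore bounded away from zero. So the coefficients of the rescaled polynomial are $\lesssim|I|^{-1/2}\|P\|_I$, and the assertion follows.

PROOF OF (ii). Put $\Psi(y)=\prod_{m=1}^{k-1}(y+m/|J|)/(k-1)!$ and $\Psi_l=(-1)^l\Psi^{(l)}/l!$. By Taylor's formula,
$$\psi_j(i)=|J|^{k-1}\Psi(y_i-y_j)=\sum_{l=0}^{k-1}|J|^{k-1}y_j^l\,\Psi_l(y_i).$$
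The polynomial $\Psi_l$ has degree $k-1-l$, a fixed nonzero leading coefficient and bounded other coefficients. Let $\mu(P)$ be the coordinates of $P$ in the basis $i\mapsto\Psi_l(y_i)$. The norm equivalence follows from this triangular structure and the proof of (i). The value of $\mu(1)$ follows from $\Psi_{k-1}=\pm1/(k-1)!$. The last two assertions follow by inverting a Vandermonde matrix.

PROOF OF (iii). Let $R$ be the set of breaks. On $J$ we have $v=P+\sum_Rc_j\phi_j$. So $v=P$ on $I_-$, and $v=Q:=P+\sum_Rc_j\psi_j$ on $I_+$. By (i), both $P$ and $Q$ satisfy the required bound on $J$. It therefore suffices to show that
$$\Big|\sum_{j\in R}c_j\phi_j(i)\Big|\lesssim\|Q-P\|_{\infty,J},\qquad i\in J.$$

Fix $i$. For $l\le k-1$, the $l$th differences of $j\mapsto\phi_j(i)$ are, up to sign, the functions $\phi$ of order $k-l$. Hence they are bounded on $J$ by $|J|^{k-1-l}$. A divided difference at distinct integers is a convex combination of divided differences of the same order at consecutive integers in their range (see de Boor, 2005).

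Newton's formula now shows that the polynomial interpolating $j\mapsto\phi_j(i)$ on $R$ can be written as $\sum_{l<k}b_ly_j^l$ with $|b_l|\lesssim|J|^{k-1}$. Consequently
$$\Big|\sum_{j\in R}c_j\phi_j(i)\Big|=\Big|\sum_{l<k}b_l\sum_{j\in R}c_jy_j^l\Big|\lesssim\|\mu(Q-P)\|,$$
and (ii) completes the proof. ∎
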